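\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{One Individually Fair Model for Every Target Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Petersen, Yurochkin and Sun showed that regularizers designed for individual fairness (IF) control the target risk of a model under covariate shift. We determine how much such regularizers can achieve. First, we find the best constants in their bound; the dependence on the condition number drops from quadratic to linear. Our main result concerns the graph Laplacian regularizer. On every weighted graph, with any $m$ labeled vertices, we construct a single estimator whose risk is within a factor $O(\log m)$ of the minimax risk of \emph{every target distribution simultaneously}. It is computed by convex quadratic programming, knows neither the target nor the smoothness of the regression function, and with high probability is at least as fair as the regression function. The factor $\log m$ cannot be improved. In contrast, Laplacian-regularized least squares can lose a factor of order $\sqrt m$, even when tuned for the target.
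\end{abstract}

\section{Introduction}

An individually fair model gives similar predictions to similar individuals \cite{dwork}. If the true regression function has the same property, then fairness is also a way to extrapolate from individuals with labels to individuals without them. Mukherjee \textit{et al.}~\cite{mpys} made this precise. They bounded the target risk of an IF-regularized estimator by a combination of its source risk, its regularizer value, and the regularizer value of the truth. Their bound is not compared with what other estimators could achieve, which leaves two questions:
\begin{enumerate}
\item Does enforcing IF give the best possible accuracy in the target domain?
\item Can one fair model be nearly optimal in all target domains at once?
\end{enumerate}

To see what the second question asks, take the occupation prediction task of \cite{mpys}, with a graph that links comparable biographies. Every subgroup, from all female attorneys down to a single person, is a possible target domain. Each subgroup would choose its own way of pooling the labels, since smoothing that helps one group may erase a feature that matters to another. Deploying a single model could therefore be very costly for some group. We show that the cost is only logarithmic, whatever the graph. Our contributions are the following.
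\begin{enumerate}
\item For the general regularizers of \cite{mpys}, we prove the sharp form of their transductive bound (Theorem~\ref{thm:sharp}).
\item For the graph Laplacian regularizer, we prove a transfer inequality in which the condition number is replaced by the minimax risk of the target (Theorem~\ref{thm:transfer}). It yields our main result: one estimator is minimax up to $O(\log m)$ for all targets and all smoothness levels (Theorem~\ref{thm:main}). We assume nothing about density ratios, spectral gaps, degrees or dimension, and the factor does not depend on the number of unlabeled individuals.
\item We show that the logarithm is unavoidable, and that regularized least squares does not have this guarantee (Theorem~\ref{thm:lower}).
\end{enumerate}
The closest earlier results are discussed at the end of Section~\ref{sec:graph}. Appendix~\ref{sec:background} credits the tools that we borrow.

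\section{Overcoming Every Covariate Shift with One Fair Model}

Let $V$ be a set of $n$ individuals. We observe labels on a nonempty source set $S\subseteq V$ of size $m$:
\begin{equation}\label{eq:model}
y(x)=f_0(x)+\epsilon(x),\qquad x\in S.
\end{equation}
A target domain is a probability distribution $Q$ on $V$. The target risk of $f:V\to\reals$ is $\|f-f_0\|_Q^2$, where $\|h\|_Q^2=\sum_xQ(x)h(x)^2$. All domains share the regression function $f_0$, so this is a covariate shift problem. The transductive setting of \cite{mpys} is the case where $Q$ is uniform on $V\setminus S$.

\subsection{Warm Up: Sharp Constants for General Regularizers}

In this subsection $n_t=n-m\ge1$ and $\rho=m/n_t$. We write $\|\cdot\|_s$ and $\|\cdot\|_t$ for the root mean squares over $S$ and $V\setminus S$, and $|\cdot|$ for the Euclidean norm. The conditions on the regularizer are those of \cite{mpys}.

\begin{assumption}\label{asm:reg}
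The regularizer $\cR:\reals^m\times\reals^{n_t}\to[0,\infty)$ is differentiable and $(\mu/n_t)$-strongly convex in its second argument, with $\mu>0$. Moreover, $\cR(v+w)\le\cR(v)+\langle\nabla\cR(v),w\rangle+\frac{L}{2n}|w|^2$ for all $v,w$.
\end{assumption}

Let $f$ minimize the source loss plus $\lambda\cR$ over a model class $\cF$. For the loss $\frac12(a-b)^2$, the main theorem of \cite[Section 2.1]{mpys} reads
\begin{equation}\label{eq:old}
\tfrac12\|f-f_0\|_t^2\le\max\Big\{\frac{2\rho L^2}{\mu^2},\frac{3(1+\rho)}{\lambda\mu}\Big\}\Big[\tfrac12\|f-f_0\|_s^2+\lambda\cR(f)\Big]+\frac{4(1+\rho)}{\mu}\cR(f_0).
\end{equation}
Put $\kappa=Ln_t/(\mu n)$. Assumption~\ref{asm:reg} forces $\kappa\ge1$.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{asm:reg}, all $f,f_0:V\to\reals$ satisfy
\[
\|f-f_0\|_t\le\sqrt{\rho(\kappa-1)}\,\|f-f_0\|_s+\sqrt{2\cR(f)/\mu}+\sqrt{2\cR(f_0)/\mu}.
\]
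For all $m,n_t,\mu,L$ with $\kappa\ge1$, there is a convex quadratic regularizer satisfying Assumption~\ref{asm:reg} for which equality is attained at any prescribed nonnegative values of $\|f-f_0\|_s$, $\cR(f)$ and $\cR(f_0)$.
\end{theorem}

Squaring gives
\[
\tfrac12\|f-f_0\|_t^2\le3\rho(\kappa-1)\cdot\tfrac12\|f-f_0\|_s^2+\tfrac3\mu\big[\cR(f)+\cR(f_0)\big].
\]
Since $3\rho(\kappa-1)\le\min\{2\rho L^2/\mu^2,\,3L/\mu\}$, this implies \eqref{eq:old}, saves a power of $L/\mu$, and removes the growth in $\rho$. It also applies, with the corresponding factors, to any loss lying between two positive multiples of $(a-b)^2$.

Theorem~\ref{thm:sharp} is the most that can be deduced from these three quantities and the constants $\mu,L$. To go further, we use the structure of the regularizer and measure the source error differently.

\subsection{The Graph Laplacian Regularizer}\label{sec:graph}

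Let $K(x,z)=K(z,x)\ge0$ be similarity weights on $V$, let $\bL$ be their Laplacian matrix, and put
\[
\cE(f,g)=f^\top\bL g=\sum_{\{x,z\}}K(x,z)\big(f(x)-f(z)\big)\big(g(x)-g(z)\big),\qquad \cE(f)=\cE(f,f).
\]
Up to normalization, the energy $\cE$ is the IF regularizer of \cite{petersen} and the principal example in \cite{mpys}. Let $m(x)$ be the number of source vertices in the connected component of $x$.

\begin{assumption}\label{asm:graph}
Every connected component contains a source vertex.
\end{assumption}

This loses no generality: a target that gives mass to a component without labels has infinite minimax risk.

\begin{assumption}\label{asm:noise}
The errors are independent, and $\Ex e^{t\epsilon(x)}\le e^{\sigma^2t^2/2}$ for all $t\in\reals$, with $\sigma>0$ known.
\end{assumption}

Our benchmark is the minimax risk under $N(0,\sigma^2)$ errors,
\begin{equation}\label{eq:minimax}
M(Q,\delta)=\inf_{\tilde f}\ \sup_{\cE(f_0)\le\delta}\Ex\|\tilde f-f_0\|_Q^2,\qquad\delta>0.
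\end{equation}
It is specific to the given graph, source set and target. The competing estimator $\tilde f$ may use all of these, as well as $\delta$.

\paragraph{Harmonic neighborhoods.}
We need a substitute for the average over $k$ nearest labeled neighbors. Put a unit of mass at a source vertex $x$ and let it diffuse, allowing each source vertex to retain at most $1/k$ and other vertices to retain nothing. This is a divisible sandpile \cite{levine}. Formally, let $x\in S$, let $C_x$ be its component, and let $1\le k\le m(x)$ be an integer. Choose
\begin{equation}\label{eq:obstacle}
u_{x,k}\in\argmin\Big\{\tfrac12\cE(u)-u(x)+\frac1k\sum_{z\in S}u(z)\ :\ u\ge0,\ u=0\text{ outside }C_x\Big\}
\end{equation}
with $\min_{C_x}u_{x,k}=0$, and set $\nu_{x,k}=\one_{\{x\}}-\bL u_{x,k}$. Lemma~\ref{lem:sandpile} shows that this choice is possible, and that $\nu_{x,k}$ is a probability vector on $S$ with entries at most $1/k$. We measure source error by
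\[
\|h\|_*=\max_{x\in S}\ \max_{1\le k\le m(x)}\sqrt k\,|\langle\nu_{x,k},h\rangle|.
\]
This depends only on the values of $h$ on $S$, and $\|h\|_*^2\le\sum_{x\in S}h(x)^2$. For Gaussian noise the left side is of order $\sigma^2\log m$, while the right side is of order $\sigma^2m$. Although it is so much smaller, $\|h\|_*$ together with the energy controls every target.

\begin{theorem}\label{thm:transfer}
Under Assumption~\ref{asm:graph}, for every target $Q$, all $\sigma,\delta>0$ and every $h:V\to\reals$,
\[
\|h\|_Q\le\sqrt{M(Q,\delta)}\left[26\,\frac{\|h\|_*}{\sigma}+60\sqrt{\frac{\log(2m)\,\cE(h)}{\delta}}\right].
\]
\end{theorem}

Below, $C$ denotes a universal constant. Taking $h=f-f_0$ and $\delta_\lambda=\sigma^2\log(2m)/\lambda$ gives a bound of the same shape as \eqref{eq:old}, valid for every model $f$ and every $\lambda>0$:
\[
\|f-f_0\|_Q^2\le C\,\frac{M(Q,\delta_\lambda)}{\sigma^2}\Big[\|f-f_0\|_*^2+\lambda\cE(f)+\lambda\cE(f_0)\Big].
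\]
The bracket does not involve $Q$, so one model can make it small for all targets. We take the fairest model whose residuals are small on every harmonic neighborhood. For $\eta\in(0,1)$, let
\begin{equation}\label{eq:estimator}
\hat f\in\argmin\Big\{\cE(f)\ :\ f\in\reals^V,\ \|f-y\|_*\le2\sigma\sqrt{\log(2m/\eta)}\Big\}.
\end{equation}
This is a convex quadratic program with at most $2m^2$ linear constraints. Any interpolant of $y$ is feasible and the objective is nonnegative, so the minimum is attained. We break ties by Euclidean norm.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{asm:graph} and~\ref{asm:noise} hold, and let $f_0$ be arbitrary. With probability at least $1-\eta$, we have $\cE(\hat f)\le\cE(f_0)$ and
\[
\|\hat f-f_0\|_Q^2\le C\log(2m/\eta)\,M(Q,\delta)
\]
simultaneously for all distributions $Q$ on $V$ and all positive $\delta\ge\cE(f_0)$. If $\eta=1/(2m)$, then for all such $Q$ and $\delta$ we also have
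\[
\Ex\|\hat f-f_0\|_Q^2\le C\log(2m)\,M(Q,\delta).
\]
\end{theorem}

The theorem has two interpretations.
\begin{enumerate}
\item As a domain generalization guarantee, it says that the learner needs only the graph. The target may be singular with respect to the source, and in the first bound it may even be chosen after seeing the labels.
\item As a fairness guarantee, it applies to the uniform distribution on every nonempty subset of $V$. No subgroup could reduce its worst-case risk by more than a factor $O(\log m)$ by designing its own estimator from all the labels.
\end{enumerate}

\begin{proof}[Proof sketch of Theorem~\ref{thm:transfer}]
We first replace $Q$ by a measure on $S$ that defines an equivalent norm up to an energy term. We then assign a scale $k(x)$ to each vertex and write
\[
h(x)=\langle\nu_{x,k(x)},h\rangle+\cE(u_x,h),\qquad u_x=u_{x,k(x)}.
\]
The first part has squared norm at most $\|h\|_*^2\sum_xQ(x)/k(x)$. The second is controlled through the inequality $\cE(u_x,u_z)\le\min\{u_x(z),u_z(x)\}$.

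The scales come from a peeling procedure. We keep doubling them until we meet a function of low energy that covers much target mass but touches few labels. Such a function is hard for any estimator to detect. Combining all these functions with random signs shows that $\sigma^2\sum_xQ(x)/k(x)$ is at most a constant times the minimax risk. A second removal rule limits the interaction between scales, so that only one logarithm appears. The full proof is in Appendices~\ref{sec:proofs} and~\ref{sec:lemmas}.
\end{proof}

We close this subsection by comparing Theorem~\ref{thm:main} with the strongest related results that we know.
\begin{enumerate}
\item For a \emph{known} target and radius, \eqref{eq:minimax} is a linear inverse problem under a quadratic constraint. Juditsky and Nemirovski \cite{jn18} construct near-minimax estimators for such problems. Pathak \textit{et al.}~\cite{pwx} determine the risk over ellipsoids up to constants; see also \cite{liu}. These estimators are optimized for one loss and one radius. We pay a logarithm to treat all targets and radii at once, and this payment is necessary.
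\item Nonparametric covariate shift theory \cite{km,pmw,shz,wdm,zam} includes estimators that do not use the target. It concerns H\"older or Lipschitz functions, with optimality over families of source--target pairs or under regularity conditions on the design. An energy constraint only bounds an average of squared differences, so the worst-case location of the bias changes with the target. Our guarantee holds for each graph and each target.
\item Minimax results for Laplacian smoothness on graphs \cite{kvz,gbt} assume a geometric model or a growth condition on the eigenvalues, and have no covariate shift. The transductive oracle inequality of \cite{oberman} averages over the choice of labeled vertices.
\end{enumerate}

\subsection{Extension to Misspecified Model Classes}

As in \cite{mpys}, the deployed model may have to lie in a class $\cF$ that does not contain $f_0$. Once the target is revealed, we can use $\hat f$ to supply pseudo-labels, a device studied in \cite{wang,weill}.

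\begin{corollary}\label{cor:class}
On the event of Theorem~\ref{thm:main}, for every $\cF\subseteq\reals^V$, every $Q$ and every positive $\delta\ge\cE(f_0)$, any $\hat f_{\cF}\in\argmin_{f\in\cF}\|f-\hat f\|_Q$ satisfies
\[
\|\hat f_{\cF}-f_0\|_Q\le\inf_{f\in\cF}\|f-f_0\|_Q+C\sqrt{\log(2m/\eta)\,M(Q,\delta)}.
\]
\end{corollary}

\begin{proof}
For $f\in\cF$ we have $\|\hat f_{\cF}-f_0\|_Q\le\|f-\hat f\|_Q+\|\hat f-f_0\|_Q\le\|f-f_0\|_Q+2\|\hat f-f_0\|_Q$.
\end{proof}

In \eqref{eq:old}, misspecification is measured on the source and multiplied by a squared condition number. Here it is measured on the target, with coefficient one, and the complexity of $\cF$ does not enter.

\section{Limits of Domain Adaptation via Individual Fairness}

We now ask whether the logarithm could be removed, and whether ordinary regularized least squares would have sufficed. One family of graphs answers both questions. Let $S=\{1,\dots,m\}$, and join each pair of source vertices with weight $1/m$. Attach $r_i\ge1$ unlabeled leaves to vertex $i$, each with weight $m$. Write $p(z)$ for the parent of a leaf $z$ and $\bar f$ for the mean of $f$ on $S$. Then
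\begin{equation}\label{eq:example}
\cE(f)=\sum_{i\in S}\big(f(i)-\bar f\big)^2+m\sum_{z\notin S}\big(f(z)-f(p(z))\big)^2.
\end{equation}
These graphs satisfy Assumption~\ref{asm:graph}, and $\cE$ satisfies Assumption~\ref{asm:reg} for some $\mu,L>0$.

\begin{theorem}\label{thm:lower}
Let the errors be standard Gaussian.
\begin{enumerate}
\item[(a)] Let $m\ge2$, all $r_i=1$, and $\delta=\frac12\log m$. For every estimator $\tilde f$, there are a target $Q$ on the leaves and an $f_0$ with $\cE(f_0)\le\delta$ such that
\[
\Ex\|\tilde f-f_0\|_Q^2\ge\tfrac1{16}(\log m)\,M(Q,\delta).
\]
\item[(b)] Let $m=d^2$ for an integer $d\ge2$, let $r_1=\delta=d$, and let the other $r_i$ be $1$. Let $Q$ be uniform on the leaves. Then $M(Q,\delta)\le6/\sqrt m$. However, there is an $f_0$ with $\cE(f_0)\le\delta$ such that, for every $\lambda>0$,
\[
f_\lambda=\argmin_{f\in\reals^V}\Big\{\sum_{i\in S}(y(i)-f(i))^2+\lambda\cE(f)\Big\}\quad\text{satisfies}\quad\Ex\|f_\lambda-f_0\|_Q^2\ge\tfrac15.
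\]
\end{enumerate}
\end{theorem}

By part (a) and Theorem~\ref{thm:main}, the worst-case price of serving all targets with one model is $\Theta(\log m)$, whether or not $\delta$ is known. Part (b) is in the transductive setting of \cite{mpys}, and $f_\lambda$ is their estimator with an unrestricted model class. Its risk stays bounded away from zero, while that of \eqref{eq:estimator} is $O(\log m/\sqrt m)$.

\section{Conclusion}

We found the sharp form of the transfer bound of \cite{mpys}. For graph Laplacians, we showed that minimizing the IF regularizer under local accuracy constraints is nearly minimax in every target domain, with the best possible order of loss. The main theorem uses squared loss, a fixed known graph and a known noise level, and its numerical constants are not optimized. Its benchmark reflects only the energy constraint, so further knowledge about $f_0$ may permit smaller risk. The proof relies on the nonnegativity of the similarity weights. We leave open whether a similar theorem holds for every regularizer in Assumption~\ref{asm:reg}, or in the inductive setting with a sampled graph.

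\appendix

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Put $\mu'=\mu/n_t$ and $L'=L/n$, so that $\kappa=L'/\mu'$. Taking $w=-\nabla\cR(v)/L'$ in Assumption~\ref{asm:reg} and using $\cR\ge0$ gives $|\nabla\cR(v)|^2\le2L'\cR(v)$. Substituting this back, we obtain, for all $v,w$,
\begin{equation}\label{eq:rootlip}
\sqrt{\cR(v+w)}\le\sqrt{\cR(v)}+\sqrt{L'/2}\,|w|.
\end{equation}
If $t^*$ minimizes $\cR(s,\cdot)$, then $\cR(s,t)\ge\frac{\mu'}2|t-t^*|^2$. Hence, for all $s,t,t'$,
\begin{equation}\label{eq:fiber}
|t-t'|\le\sqrt{2\cR(s,t)/\mu'}+\sqrt{2\cR(s,t')/\mu'}.
\end{equation}
Write $f=(s,t)$, $f_0=(s_0,t_0)$ and $d=|s-s_0|$. We may assume $t\ne t_0$. For $r\ge0$, apply \eqref{eq:fiber} with $t'=t_0+r(t_0-t)/|t_0-t|$, and bound $\cR(s,t')$ by \eqref{eq:rootlip} with $v=f_0$. This gives
\[
|t-t_0|\le\sqrt{2\cR(f)/\mu'}+\sqrt{2\cR(f_0)/\mu'}+\sqrt{\kappa(d^2+r^2)}-r.
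\]
The last two terms sum to $d\sqrt{\kappa-1}$ when $r=d/\sqrt{\kappa-1}$; if $\kappa=1$, let $r\to\infty$. Dividing by $\sqrt{n_t}$ proves the inequality.

For equality, take $\cR(s,t)=\frac{\mu'}2|t-\sqrt{\kappa-1}\,s_1e_1|^2$, where $e_1$ denotes a first coordinate vector. Its Hessian has norm $\mu'\kappa=L'$ and target block $\mu'I$. For arbitrary $a,b,d\ge0$, the pair $f=(de_1,(d\sqrt{\kappa-1}+a)e_1)$, $f_0=(0,-be_1)$ attains equality. It has $|s-s_0|=d$, $\cR(f)=\mu'a^2/2$ and $\cR(f_0)=\mu'b^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

We use five lemmas, proved in Appendix~\ref{sec:lemmas}. In them $Q$ is any nonzero finite measure on $V$, with $\|\cdot\|_Q$ and $M(Q,\delta)$ defined as before. Let $w(g)=|S\cap\supp g|$ be the number of labels that a function $g$ touches.

\begin{lemma}\label{lem:sandpile}
Problem \eqref{eq:obstacle} has a minimizer $u$ with $\min_{C_x}u=0$. For any such $u$, the vector $\nu=\one_{\{x\}}-\bL u$ is a probability vector supported on $S$ with entries at most $1/k$. Moreover,
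\begin{equation}\label{eq:meanvalue}
\cE(u,h)=h(x)-\langle\nu,h\rangle\quad\text{for all }h,
\end{equation}
and we have $w(u)<k$, $\max u=u(x)$, and $\cE(\min\{u,t\})\le t$ for all $t>0$.
\end{lemma}

\begin{lemma}\label{lem:basic}
We have $\sigma^2Q(V)/m\le M(Q,\delta)<\infty$. If $r$ vanishes on $S$, then $\|r\|_Q^2\le M(Q,\delta)\cE(r)/\delta$.
\end{lemma}

\begin{lemma}\label{lem:sweep}
Let $\theta=M(Q,\delta)/\delta$. There is a nonzero measure $Q'$ on $S$ such that $M(Q',\delta)\le5M(Q,\delta)$ and
\[
\|h\|_Q\le\sqrt2\,\|h\|_{Q'}+(1+\sqrt2)\sqrt{\theta\cE(h)}\quad\text{for all }h.
\]
\end{lemma}

For $\Lambda>0$, a \emph{$\Lambda$-family} for $Q$ is a nonempty finite list of triples $(A_i,g_i,k_i)$. Here the $A_i$ are disjoint nonempty subsets of $\supp Q$, the $k_i$ are positive integers, and the functions $g_i:V\to[0,1]$ satisfy
\[
g_i=1\text{ on }A_i,\qquad w(g_i)<2k_i,\qquad\cE(g_i)\le Q(A_i)/\Lambda.
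\]
The supports of the $g_i$ may overlap. The \emph{value} of the family is $v=\sum_iQ(A_i)/k_i$.

\begin{lemma}\label{lem:assouad}
If $Q$ has a $\Lambda$-family of value $v$, then $M(Q,\delta)\ge\min\{\sigma^2v/32,\ \Lambda\delta/16\}$.
\end{lemma}

\begin{lemma}\label{lem:peel}
Let $Q$ be supported on $S$, and let $\Lambda>0$. There are integers $1\le k(x)\le m(x)$, for $x\in\supp Q$, and a $\Lambda$-family of value $v$ such that
\begin{align}
\sum_x\frac{Q(x)}{k(x)}&\le2v,\label{eq:variance}\\
\sum_xQ(x)\big(h(x)-\langle\nu_{x,k(x)},h\rangle\big)^2&\le18\Lambda\log(2m)\,\cE(h)\quad\text{for all }h.\label{eq:bias}
\end{align}
\end{lemma}

Take $Q'$ from Lemma~\ref{lem:sweep}, and write $M=M(Q,\delta)$ and $M'=M(Q',\delta)$. Both are positive and finite. Apply Lemma~\ref{lem:peel} to $Q'$ with $\Lambda=17M'/\delta$. Since $\Lambda\delta/16>M'$, Lemma~\ref{lem:assouad} forces $v\le32M'/\sigma^2$. By \eqref{eq:variance},
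\[
\sum_xQ'(x)\langle\nu_{x,k(x)},h\rangle^2\le\|h\|_*^2\sum_x\frac{Q'(x)}{k(x)}\le\frac{64M'}{\sigma^2}\|h\|_*^2.
\]
Together with \eqref{eq:bias} and the triangle inequality, this gives
\[
\|h\|_{Q'}\le\sqrt{M'}\Big[8\|h\|_*/\sigma+18\sqrt{\log(2m)\cE(h)/\delta}\Big].
\]
Insert this in Lemma~\ref{lem:sweep} and use $M'\le5M$. The theorem follows because $8\sqrt{10}<26$ and $18\sqrt{10}+(1+\sqrt2)/\sqrt{\log2}<60$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\ell=\log(2m/\eta)$, $s=2\sigma\sqrt\ell$, $Z=\|\epsilon\|_*$ and $M=M(Q,\delta)$. By Lemma~\ref{lem:sandpile}, each vector $\sqrt k\,\nu_{x,k}$ has Euclidean norm at most one. There are at most $m^2$ such vectors, so
\begin{equation}\label{eq:tail}
\Pr(Z>t)\le2m^2e^{-t^2/(2\sigma^2)},\qquad\Pr(Z>s)\le\eta^2/2\le\eta.
\end{equation}
On the event $Z\le s$, the function $f_0$ is feasible in \eqref{eq:estimator}, and hence $\cE(\hat f)\le\cE(f_0)$. Thus $h=\hat f-f_0$ satisfies $\cE(h)\le4\delta$ and $\|h\|_*\le2s$. Theorem~\ref{thm:transfer} gives $\|h\|_Q\le224\sqrt{\ell M}$. The event does not depend on $Q$ or $\delta$, which proves the first claim.

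For the expectation we also need a bound when $Z>s$. Let $f_1$ minimize the energy among functions equal to $f_0$ on $S$. Then $\bL f_1=0$ outside $S$, so $\cE(f_0-f_1)=\cE(f_0)-\cE(f_1)\le\delta$. Lemma~\ref{lem:basic} gives $\|f_0-f_1\|_Q^2\le M$.

The constraints in \eqref{eq:estimator} involve only $S$, so $\bL\hat f=0$ outside $S$ as well. For $k=1$, Lemma~\ref{lem:sandpile} gives $w(u_{x,1})=0$ and $\max u_{x,1}=u_{x,1}(x)=0$, so $\nu_{x,1}=\one_{\{x\}}$. By the maximum principle,
\[
\max_V|\hat f-f_1|=\max_S|\hat f-f_0|\le\|\hat f-f_0\|_*\le s+Z.
\]
Therefore $\|h\|_Q^2\le2M+8Z^2$ when $Z>s$. Integrating \eqref{eq:tail} with $\eta=1/(2m)$ gives
\[
\Ex\big[Z^2\one\{Z>s\}\big]\le2m^2(s^2+2\sigma^2)e^{-2\ell}=\eta^2(2\ell+1)\sigma^2\le(2\ell+1)M,
\]
where the last step uses Lemma~\ref{lem:basic}. As $\ell=2\log(2m)$, the second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

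\paragraph{Part (a).}
Let $z_i$ be the leaf at $i$, let $Q_i$ be the point mass at $z_i$, and let $Q_0$ be uniform on the leaves. By \eqref{eq:example}, the estimators $y(i)$ and $\bar y$ show that
\[
M(Q_i,\delta)\le1+\delta/m\le2,\qquad M(Q_0,\delta)\le(1+2\delta)/m.
\]
Put $\gamma=(\log m)/16=\delta/8$. Suppose that $\tilde f$ has risk less than $\gamma M(Q,\delta)$ for each of these targets and each $f_0$ with $\cE(f_0)\le\delta$. Taking $f_0=0$ and $Q=Q_0$, we find an $i$ for which $T=\tilde f(z_i)$ satisfies $\Ex_0T^2<\gamma(1+\log m)/m$.

Now let $f_1=\sqrt\delta\,\one_{\{i,z_i\}}$, which has energy at most $\delta$, and write $\Ex_1$ for expectation under it. The likelihood ratio of $f_1$ to $0$ has second moment $e^\delta=\sqrt m$ under $0$. By Cauchy--Schwarz,
\[
(\Ex_1T)^2\le\sqrt m\,\Ex_0T^2<\gamma(1+\log m)/\sqrt m\le2\gamma.
\]
The assumed bound for $Q_i$ gives $\Ex_1(T-\sqrt\delta)^2<2\gamma$. Hence $\sqrt\delta<2\sqrt{2\gamma}=\sqrt\delta$, a contradiction.

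\paragraph{Part (b).}
The number of leaves is between $m$ and $2m$. Predict $y(1)$ at the leaves of vertex $1$, and $\bar y$ at the other leaves. As estimates of the parent values $f_0(p(z))$, these have total expected squared error at most $d+\delta+1$. Also $\sum_z(f_0(z)-f_0(p(z)))^2\le\delta/m\le1$. Therefore
\[
M(Q,\delta)\le\frac{2(2d+1)+2}{m}\le\frac6{\sqrt m}.
\]
By \eqref{eq:example}, $f_\lambda(z)=\bar y+a\,(y(p(z))-\bar y)$ at each leaf, where $a=1/(1+\lambda)$. Its variance is $1/m+a^2(1-1/m)\ge a^2$. Let $f_0$ equal $\sqrt d$ on vertex $1$ and its leaves, and zero elsewhere. Then $\cE(f_0)\le d$, and each of those $d$ leaves has squared bias $d(1-a)^2(1-1/m)^2$. The risk is thus at least
\[
a^2+\tfrac12(1-a)^2(1-1/m)^2\ge a^2+\tfrac14(1-a)^2\ge\tfrac15.
\]
This proves the theorem. \qed

\section{Proofs of the Auxiliary Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:sandpile}}

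Adding $c\one_{C_x}$ to $u$ changes the objective by $c(m(x)/k-1)$. Since $k\le m(x)$, we may restrict to the closed cone of feasible $u$ with $\min_{C_x}u=0$. As $C_x$ is connected, $\cE(u)$ dominates a positive multiple of $|u|^2$ on this cone. So a minimizer of the required kind exists.

The first-order conditions say that $\nu\le\one_S/k$ on $C_x$, with equality wherever $u>0$. Outside $C_x$ we have $\nu=0$. Wherever $u(z)=0$,
\[
\nu(z)=\one_{\{x\}}(z)+\sum_{z'}K(z,z')u(z')\ge0.
\]
The entries of $\nu$ sum to one, so $\nu$ is a probability vector as claimed. Identity \eqref{eq:meanvalue} is the definition of $\nu$.

If $u=0$, then $w(u)=0<k$. Otherwise $\supp u$ is a nonempty proper subset of $C_x$, and some $z$ outside it has a neighbor in it. Then $\nu(z)>0$, so $w(u)/k=\nu(\supp u)<1$.

Finally, let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and $1$-Lipschitz. Comparing edge by edge and using \eqref{eq:meanvalue},
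\[
\cE(\psi\circ u)\le\cE(u,\psi\circ u)\le\psi(u(x)).
\]
The choice $\psi(a)=\min\{a,t\}$ gives the energy bound. The choice $\psi(a)=(a-u(x))_+$ shows that $\psi\circ u$ is constant on $C_x$. It vanishes at $x$, so $u\le u(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

Constant functions have zero energy. For constant $f_0$, replacing an estimator by its $Q$-average does not increase the loss. The lower bound therefore follows from the minimax risk $\sigma^2/m$ for a Gaussian mean. For finiteness, estimate $f_0(x)$ by a label in the same component. The bias is bounded uniformly over $\cE(f_0)\le\delta$, by summing differences along a path.

If $r\ne0$ vanishes on $S$, then $\cE(r)>0$ by Assumption~\ref{asm:graph}. The two functions $\pm r\sqrt{\delta/\cE(r)}$ have energy $\delta$ and give the same law of the labels. Any estimator has risk at least $\delta\|r\|_Q^2/\cE(r)$ at one of them. \qed

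\subsection{Proof of Lemma~\ref{lem:sweep}}

Put $\cA(h)=\|h\|_Q^2+\theta\cE(h)$. This form is positive definite on functions vanishing on $S$, so it has a unique minimizer $\phi$ subject to $\phi=1$ on $S$. Clipping to $[0,1]$ does not increase $\cA$, hence $0\le\phi\le1$. Define
\[
Q'(x)=Q(x)\phi(x)+\theta(\bL\phi)(x).
\]
Outside $S$ this vanishes by optimality. On $S$ it is nonnegative because $\phi$ is maximal there. If $\phi(x)=0$, then $x\notin S$, and $Q'(x)=0$ forces $\phi$ to vanish at every neighbor of $x$. This would propagate to a source vertex, so in fact $\phi>0$. In particular $Q'(V)=\sum_xQ(x)\phi(x)>0$.

For any $g$, each edge satisfies the identity
\[
\big(\phi(x)g(x)-\phi(z)g(z)\big)^2=\big(\phi(x)-\phi(z)\big)\big(\phi(x)g(x)^2-\phi(z)g(z)^2\big)+\phi(x)\phi(z)\big(g(x)-g(z)\big)^2.
\]
Summing over edges and using $\phi=1$ on $\supp Q'$, we get
\begin{equation}\label{eq:ground}
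\cA(\phi g)=\|g\|_{Q'}^2+\theta\sum_{\{x,z\}}K(x,z)\phi(x)\phi(z)\big(g(x)-g(z)\big)^2.
\end{equation}
The choices $g=h/\phi$ and $g=h$ give, respectively,
\begin{equation}\label{eq:twosided}
\|h\|_{Q'}^2\le\cA(h),\qquad\cA(\phi h)\le\|h\|_{Q'}^2+\theta\cE(h).
\end{equation}
Since $h-\phi h$ vanishes on $S$, Lemma~\ref{lem:basic} gives
\[
\|h\|_Q\le\|\phi h\|_Q+\sqrt{\theta\cE(\phi h)}+\sqrt{\theta\cE(h)}\le\sqrt{2\cA(\phi h)}+\sqrt{\theta\cE(h)}.
\]
With the second inequality in \eqref{eq:twosided}, this is the claimed norm bound.

It remains to compare the minimax risks. The set $B=\{f:\cE(f)\le\delta\}$ is the sum of a compact convex set and a subspace. Its image under restriction to $\supp Q$ is therefore closed and convex. Project any estimator onto this image in $\|\cdot\|_Q$, and take the extension in $B$ of least Euclidean norm. The resulting estimator $\tilde f$ has no larger $Q$-loss at any $f_0\in B$, and $\cE(\tilde f-f_0)\le4\delta$. By \eqref{eq:twosided},
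\[
\|\tilde f-f_0\|_{Q'}^2\le\|\tilde f-f_0\|_Q^2+4\theta\delta.
\]
Hence $M(Q',\delta)\le5M(Q,\delta)$. \qed

\subsection{Proof of Lemma~\ref{lem:assouad}}

Let $a^2=\min\{\sigma^2/8,\ \Lambda\delta/(4v)\}$ and $a_i=a/\sqrt{k_i}$. For independent uniform signs $\xi_i$, put $f_\xi=\sum_i\xi_ia_ig_i$. Then
\[
\Ex\,\cE(f_\xi)=\sum_ia_i^2\cE(g_i)\le a^2v/\Lambda\le\delta/4,
\]
so $G=\{\xi:\cE(f_\xi)\le\delta\}$ has probability at least $3/4$. Let $\xi^i$ be $\xi$ with its $i$th sign reversed. The set $G_i=\{\xi:\xi\in G,\ \xi^i\in G\}$ has probability at least $1/2$ and is invariant under this reversal.

On $S$, the functions $f_\xi$ and $f_{\xi^i}$ have squared Euclidean distance at most $4a_i^2w(g_i)\le\sigma^2$. By Pinsker's inequality, the corresponding laws of the labels have total variation distance at most $1/2$. At each $x\in A_i$ the two functions differ by $2a_i$, so for every real $t$,
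\[
(t-f_\xi(x))^2+(t-f_{\xi^i}(x))^2\ge2a_i^2.
\]
Fix an estimator, and let $R_x(\xi)$ be its mean squared error at $x$ under $f_\xi$. Integrating the last inequality against the minimum of the two densities gives $R_x(\xi)+R_x(\xi^i)\ge a_i^2$. The $A_i$ are disjoint, so the worst-case risk of the estimator is at least
\[
\Ex\Big[\one_G(\xi)\sum_xQ(x)R_x(\xi)\Big]\ge\sum_i\sum_{x\in A_i}Q(x)\,\Ex\big[\one_{G_i}(\xi)R_x(\xi)\big]\ge\sum_iQ(A_i)\frac{a_i^2}4=\frac{a^2v}4.
\]
This is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:peel}}

Call $D\subseteq\supp Q$ \emph{$k$-clean} if
\[
Q(D\cap\{g=1\})\le\Lambda\cE(g)\quad\text{for every }g:V\to[0,1]\text{ with }w(g)<k.
\]
Subsets of $k$-clean sets are $k$-clean. The set $\supp Q$ is $1$-clean because it lies in $S$. For $x,z\in\supp Q$, write $x\sim z$ if $m^{-2}\le Q(x)/Q(z)\le m^2$. Put $\tau=\Lambda(1+3\log m)$.

\paragraph{Step 1: clean sets.}
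Let $D$ be $k$-clean and let $x\in D$. Then $k\le m(x)$, since otherwise $g=\one_{C_x}$ would violate the definition. We claim that $u=u_{x,k}$ satisfies
\begin{equation}\label{eq:clean}
\max u\le\frac{\Lambda}{Q(x)},\qquad\sum_{z\in D,\ z\sim x}Q(z)u(z)\le\tau.
\end{equation}
For $t>0$, Lemma~\ref{lem:sandpile} shows that $g=\min\{u/t,1\}$ has $w(g)<k$ and $\cE(g)\le1/t$. Hence $Q(D\cap\{u\ge t\})\le\Lambda/t$. If $u\ne0$, taking $t=u(x)=\max u$ proves the first bound. The vertices $z\sim x$ have total mass at most $m^3Q(x)$. So the sum in \eqref{eq:clean} is at most
\[
\int_0^{\Lambda/Q(x)}\min\{m^3Q(x),\ \Lambda/t\}\,dt=\Lambda(1+3\log m).
\]

\paragraph{Step 2: the construction.}
Start from $D_0=\supp Q$ and remove vertices in stages $j=0,1,\dots$. Stage $j$ begins with a $2^j$-clean set $D_j$. Each vertex $x$ removed during this stage receives $k(x)=2^j$ and $u_x=u_{x,2^j}$, which is defined by Step~1. At any moment, the \emph{load} of a remaining vertex $z$ is
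\[
\sum_{x\text{ already removed},\ x\sim z}Q(x)u_x(z).
\]
The stage has two phases.
\begin{enumerate}
\item[(i)] While the remaining set $D$ is not $2^{j+1}$-clean, choose a function $g$ that violates the definition. Remove the nonempty set $A=D\cap\{g=1\}$ and record the triple $(A,g,2^j)$.
\item[(ii)] Then, while some remaining vertex has load greater than $2\tau$, remove one such vertex and update the loads.
\end{enumerate}
The set $D_{j+1}$ that remains is $2^{j+1}$-clean, and its vertices have load at most $2\tau$. By Step~1, $D_j$ is empty once $2^j>m$, so every vertex is eventually removed. The first removal occurs in phase (i), because all loads start at zero. The recorded triples therefore form a $\Lambda$-family. Its value $v$ is the sum of $Q(x)/k(x)$ over the vertices removed in phase (i).

\paragraph{Step 3: proof of \eqref{eq:variance}.}
Let $N$ be the set of vertices removed in phase (ii), and write $x\prec z$ if $x$ was removed before $z$. If $x\prec z$ and $k(x)=2^j$, then $z\in D_j$ and $k(z)\ge k(x)$. The removal rule and \eqref{eq:clean} give
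\begin{align*}
2\tau\sum_{z\in N}\frac{Q(z)}{k(z)}&\le\sum_{z\in N}\frac{Q(z)}{k(z)}\sum_{x\prec z,\ x\sim z}Q(x)u_x(z)\\
&\le\sum_x\frac{Q(x)}{k(x)}\sum_{z\succ x,\ z\sim x}Q(z)u_x(z)\le\tau\sum_x\frac{Q(x)}{k(x)}.
\end{align*}
Thus $N$ contributes at most half of $\sum_xQ(x)/k(x)$. The other vertices contribute $v$, which proves \eqref{eq:variance}.

\paragraph{Step 4: proof of \eqref{eq:bias}.}
By \eqref{eq:meanvalue}, $\cE(u_x,u_z)=u_z(x)-\langle\nu_{x,k(x)},u_z\rangle\le u_z(x)$. By symmetry,
\[
\cE(u_x,u_z)\le P(x,z):=\min\{u_x(z),u_z(x)\}.
\]
Suppose $z$ was removed in stage $j$. Using \eqref{eq:clean} and the bound on the load of $z$ at the start of that stage,
\begin{equation}\label{eq:rows}
\sum_{x\sim z}Q(x)P(x,z)\le\sum_{x\in D_j,\ x\sim z}Q(x)u_z(x)+\sum_{x\notin D_j,\ x\sim z}Q(x)u_x(z)\le3\tau.
\end{equation}
If $x\not\sim z$, say $Q(z)>m^2Q(x)$, then the first bound in \eqref{eq:clean} gives
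\begin{equation}\label{eq:far}
\sqrt{Q(x)Q(z)}\,P(x,z)\le\Lambda\sqrt{Q(x)/Q(z)}\le\Lambda/m.
\end{equation}
For a nonnegative function $a$ on $\supp Q$, put $U_a=\sum_xQ(x)a(x)u_x$. Use $a(x)a(z)\le\frac12(a(x)^2+a(z)^2)$ and \eqref{eq:rows} for the pairs $x\sim z$, and \eqref{eq:far} for the other pairs. This gives
\begin{align*}
\cE(U_a)&\le\sum_{x,z}Q(x)Q(z)a(x)a(z)P(x,z)\\
&\le3\tau\|a\|_Q^2+\frac\Lambda m\Big(\sum_x\sqrt{Q(x)}\,a(x)\Big)^2\le(3\tau+\Lambda)\|a\|_Q^2,
\end{align*}
where the last step uses $|\supp Q|\le m$.

Let $b(x)=h(x)-\langle\nu_{x,k(x)},h\rangle=\cE(u_x,h)$, and take $a=b_+$. By Cauchy--Schwarz,
\[
\|b_+\|_Q^2=\cE(U_{b_+},h)\le\|b_+\|_Q\sqrt{(3\tau+\Lambda)\cE(h)}.
\]
Applying the same argument to $-h$ bounds the negative part of $b$. Therefore
\[
\|b\|_Q^2\le2(3\tau+\Lambda)\cE(h)=\Lambda(8+18\log m)\cE(h)\le18\Lambda\log(2m)\cE(h),
\]
which is \eqref{eq:bias}. \qed

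\section{Background on the Methods}\label{sec:background}

Fitting a smooth function under simultaneous constraints on local averages of the residuals goes back to Nemirovski \cite{nem}. The variational form in \eqref{eq:estimator} is that of Grasmair \textit{et al.}~\cite{glm}. Juditsky and Nemirovski \cite{jn20} develop such estimators for general linear observations. Their general near-optimality theorem designs the constraints for a given loss and signal set. They also give a coordinatewise design that does not depend on the choice of $\ell_r$ loss and is near-optimal in special cases. The new point here is that one explicit set of constraints suffices for all targets and radii, on any graph. The idea that constraints on average residuals can serve many targets also appears in \cite{kim}, for estimating target means relative to a class of propensity scores.

Problem \eqref{eq:obstacle} is a discrete partial balayage problem. It is known as the divisible sandpile \cite{levine} and, in graph clustering, as $2$-norm flow diffusion \cite{fwy}. Testing a measure against the energy of truncated potentials, as in Step~1 of Lemma~\ref{lem:peel}, follows Maz'ya's capacitary method \cite{mazya}. Identity \eqref{eq:ground} is the classical ground state representation; see \cite{fs}. Lemma~\ref{lem:assouad} adapts Assouad's method \cite{tsybakov}, and Theorem~\ref{thm:lower}(a) uses the constrained risk argument of Brown and Low \cite{bl}.

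\end{document}
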